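# New Atoms in Logic Program Updates: Size Bounds under the Success Postulate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Osorio and Cuevas showed that the update of one extended logic program by another, in the causal rejection semantics of Eiter et al., can be written without new atoms. The result is no longer an extended logic program. We study the cost of remaining in that class, when the result must entail the most recent program (their success property BK-2). For updates of size $N$ and $g$ new atoms, the worst-case size of the smallest such program is $2^{\Theta(N/3^g)}$ if $3^g\le\sqrt{N/\log N}$. It is $2^{\Theta(\sqrt{(N/g)\log(N/g)}+\log N)}$ if $c\log N\le g\le N/2$, for a constant $c$. Hence, under BK-2, $\Theta(N\log\log N/\log^2N)$ new atoms are necessary and sufficient for polynomial size. The lower bounds use no complexity assumption and hold for two programs. The upper bounds hold for update sequences of any length.

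## 1 Introduction

Updates of answer set programs are often defined by a translation. The old rules and the new ones are compiled into one program, whose answer sets describe what an agent believes afterwards. Eiter et al. (2002) do this for causal rejection, under which a rule is dropped only when a more recent applicable rule contradicts it. For two extended logic programs (ELPs) of total size $N$, their operator $\oplus_1$ returns an ELP of size $O(N)$ with $O(N)$ new atoms.

Osorio and Cuevas (2007) found an equivalent operator $\oplus_3$ that uses no new atoms. It places negated disjunctions in rule bodies, so its output lies outside the class of its inputs. They also adapted the AGM postulates to the logic $\mathbf N_2$. Their version of the success postulate, which both operators satisfy, is

$$\textbf{BK-2:}\qquad P_1\oplus P_2\vdash_{N_2}P_2 .$$

We ask how many new atoms can be removed if the result must remain an ELP and satisfy BK-2.

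General translations give two extreme answers. Nested bodies can be multiplied out at exponential cost (Lifschitz et al. 1999), or their subformulas can be named by new atoms (Pearce et al. 2002). In the literature on updates, the closest work is that of Slota and Leite (2013), who condense update sequences over the original alphabet into programs of richer classes. Cabalar et al. (2005) prove a blow-up for strongly equivalent translations of arbitrary theories without new atoms. Lower bounds under complexity assumptions are known for classical revision (Cadoli et al. 1999) and for translating programs into formulas (Lifschitz and Razborov 2006). None of these works determines how the size of an update program depends on the number of its new atoms.

We make three contributions. First, we give a construction in which each of the first $\frac12\log_3(N/\log N)$ new atoms divides the exponent of the size by three. Second, we give a construction for $g\ge c\log N$, whose exponent falls roughly as $\sqrt{N/g}$. Finally, we prove that both exponents are optimal up to constant factors among ELPs that satisfy BK-2. Within that class, therefore, removing all new atoms costs size $2^{\Theta(N)}$, and polynomial size permits a saving of exactly $\Theta(\log^2N/\log\log N)$ over a linear number of them. Between the two ranges of $g$ there is a short interval, where we determine the exponent only within a factor $O(\sqrt{\log N})$.

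Several tools come from complexity theory. Inferring that something is false from a count of what is true is the census technique (Mahaney 1982), and it also underlies the pseudo-complements of Berkowitz (1982). Our second construction counts through maxima of random values, an idea of Flajolet and Martin (1985). It avoids recording a count for each block of inputs, as Lecomte and Ramakrishnan (2026) do in their circuits for majority. We follow them in covering all inputs by random tests, but their tests are not monotone and ours must be. The lower bound combines a random restriction, as in Håstad et al. (1995), with the satisfiability coding argument of Paturi et al. (1999).

Section 2 fixes notation. Section 3 states the main theorem and reduces updates to a convenient form. Sections 4 and 5 contain the constructions, Section 6 the lower bounds, and Section 7 the conclusions. Two lemmas are proved in the appendices.

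## 2 Background

### 2.1 General Notation

All programs are finite and propositional, and logarithms have base 2. A *literal* is an atom $a$ or its strong negation ${\sim}a$, and ${\sim}{\sim}a$ means $a$. The literals over a set $\mathcal A$ of atoms form $Lit_{\mathcal A}$. An *element* is a literal $L$ or its default negation $\neg L$; these two elements are *opposite*. For a set $Y$ of literals, $\neg Y=\{\neg L:L\in Y\}$.

A *rule* $r$ has the form $H(r)\leftarrow B(r)$, where $H(r)$ is a literal or $\bot$ and $B(r)$ is a set of elements. It is a *constraint* if its head is $\bot$. Its *size* is $1+|B(r)|$. An ELP is a set of rules. The size of an ELP, or of a sequence of ELPs, is the sum of the sizes of its rules.

### 2.2 Answer Sets

Let $S$ be a consistent set of literals. The element $L$ is true in $S$ if $L\in S$, and $\neg L$ is true otherwise. A set of elements is true if all its members are. A rule is *active* if its body is true, and *violated* if it is active and its head is not in $S$.

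A *derivation* of $S$ in a program lists the members of $S$ and assigns to each an active rule with that head, whose body literals not under $\neg$ occur earlier in the list. The set $S$ is an *answer set* if it has a derivation and violates no rule. This is the definition of Gelfond and Lifschitz (1991), restricted to consistent sets.

We use two standard facts.

**(F1)** If $Q\vdash_{N_2}P$, then $Q$ and $Q\cup P$ have the same answer sets (Lifschitz et al. 2001).

A *filter* over $\mathcal A$ is an ELP $F$ with no head in $Lit_{\mathcal A}$. It *accepts* a consistent $S\subseteq Lit_{\mathcal A}$ if $F$ together with the facts $S$ has an answer set.

**(F2)** If $K$ is an ELP over $\mathcal A$, the restrictions to $Lit_{\mathcal A}$ of the answer sets of $K\cup F$ are the answer sets of $K$ that $F$ accepts. A union of filters that share no atom outside $\mathcal A$ accepts $S$ iff each of them does.

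Both parts of (F2) follow by separating and concatenating derivations. They are instances of splitting (Lifschitz and Turner 1994).

### 2.3 Update Programs

Let $\mathbf P=(P_1,\dots,P_n)$ be a sequence of ELPs whose atoms form the set $\mathcal A$. Occurrences of a rule in different programs count as different rules. Given $S$, rejection is defined by downward induction on $i$. A rule of $P_i$ with literal head $L$ is *rejected* if it is active and some $P_j$ with $j>i$ has an active, unrejected rule with head ${\sim}L$.

**Definition 1.** A consistent $S\subseteq Lit_{\mathcal A}$ is an *update answer set* of $\mathbf P$ if it is an answer set of the rules of $\mathbf P$ that are not rejected in $S$.

By Theorem 4 of Eiter et al. (2002), this is their semantics. For $n=2$ it gives the answer sets of $P_1\oplus_1P_2$, restricted to $Lit_{\mathcal A}$.

## 3 Properties

**Definition 2.** An ELP $Q$ *represents* $\mathbf P$ if

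1. the sets $M\cap Lit_{\mathcal A}$, for $M$ an answer set of $Q$, are exactly the update answer sets of $\mathbf P$;
2. $Q\vdash_{N_2}P_n$.

The atoms of $Q$ outside $\mathcal A$ are its *new atoms*. Let $\sigma(N,g)$ be the least number such that every sequence of size at most $N$ has a representation of at most that size with at most $g$ new atoms. Define $\sigma_2(N,g)$ likewise for sequences of two programs.

Condition 2 is BK-2. We do not require $Q$ to be built modularly or efficiently, and several of its answer sets may have the same restriction.

**Theorem 1.** There is a constant $c$ such that the following hold for all sufficiently large $N$, both for $\sigma$ and for $\sigma_2$. The implied constants are absolute.

(a) If $3^g\le\sqrt{N/\log N}$, then $\log\sigma(N,g)=\Theta(N/3^g)$.

(b) If $c\log N\le g\le N/2$, then
$$\log\sigma(N,g)=\Theta\!\left(\sqrt{\tfrac Ng\log\tfrac Ng}+\log N\right).$$

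(c) For $g$ between these ranges, $\log\sigma(N,g)$ is $\Omega(\sqrt N)$ and $O(\sqrt{N\log N})$.

The proof is completed in Section 6. We begin by separating the derivation of an update answer set from the justification of its rejections.

**Definition 3.** The *core* $K$ of $\mathbf P$ consists of all constraints of $\mathbf P$, all rules of $P_n$, and the rule $L\leftarrow B(r),\neg{\sim}L$ for each $r\in P_i$ with $i<n$ and literal head $L$.

An *obligation* is a pair $(C,D)$, where $C$ is a set of elements and $D$ is a set of rules, called its *target*. A set $S$ *meets* it if $C$ is not true in $S$ or some rule of $D$ is active in $S$. For $r\in P_i$ with $i<n$ and literal head $L$, the *obligation of $r$* has $C=B(r)\cup\{{\sim}L\}$. Its target consists of the rules with head ${\sim}L$ in $P_{i+1},\dots,P_n$.

For $n=2$, the core is the program $P_1\oplus_2P_2$ of Osorio and Cuevas.

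**Lemma 1.** $S$ is an update answer set of $\mathbf P$ iff it is an answer set of $K$ and meets the obligations of the rules of $\mathbf P$.

*Proof.* Call a consistent $S$ *settled* if, for every active rule with literal head $L$, either $L\in S$, or ${\sim}L\in S$ and a later program has an active rule with head ${\sim}L$. An update answer set is settled, because it contains the head of every active unrejected rule. An answer set of $K$ that meets the obligations is also settled. Moreover, every settled set meets the obligations.

Let $S$ be settled. We show by downward induction that an active rule $r$ with literal head $L$ is rejected iff $L\notin S$. If $L\in S$, every later active rule with head ${\sim}L$ is rejected by induction, so $r$ is not. If $L\notin S$, there is a later active rule with head ${\sim}L\in S$. That rule is unrejected by induction, so $r$ is rejected.

The active unrejected rules are thus the active constraints and the active rules with head in $S$. Up to true elements $\neg{\sim}L$, these are exactly the active rules of $K$. Hence $S$ is an answer set of one program iff it is an answer set of the other. ∎

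Let $N_L$ be the total size of the rules with head $L$, so that $\sum_LN_L\le N$. List these rules from the most recent program to the oldest. Every target above is a prefix of one of these lists.

**Lemma 2.** Let $\mathbf P$ have size at most $N$, and let $\ell\ge1$. Its obligations can be replaced by an equivalent set of at most $N2^\ell$ obligations $(C,D)$ with $|C|\le N$. The new targets are again prefixes, and fewer than $N/\ell$ distinct nonempty targets occur.

*Proof.* In each list, mark the empty prefix. Then repeatedly mark the shortest prefix whose size exceeds that of the last marked one by more than $\ell$. In total, fewer than $N/\ell$ nonempty prefixes are marked.

Given $(C,D)$, let $D'$ be the longest marked prefix contained in $D$. The rules of $D\setminus D'$ have total size at most $\ell$. They are all inactive iff one can choose a false element from each of their bodies. For each way of choosing one element per body, form the obligation $(C',D')$, where $C'$ is $C$ together with the opposites of the chosen elements. These obligations are jointly equivalent to $(C,D)$. There are $\prod_{r\in D\setminus D'}|B(r)|\le2^\ell$ of them, and $|C'|\le N$. ∎

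From now on, the obligations are those of Lemma 2. One with an empty target is enforced by the constraint $\bot\leftarrow C$. Let $X$ be the set of nonempty targets. By Lemma 1 and (F2), it remains to find a filter that accepts exactly the sets meeting the obligations with targets in $X$. Adding these constraints and the core then gives a representation, since the core contains $P_n$.

Write $J(S)$ for the set of targets in $X$ that contain a rule active in $S$. For $T\subseteq X$, an *instance* of $\langle T\rangle$ is obtained by choosing one rule from each inclusion-minimal member of $T$ and uniting their bodies. Thus

$$T\subseteq J(S)\quad\text{iff}\quad\text{some instance of }\langle T\rangle\text{ is true in }S.$$

A rule containing $\langle T\rangle$ stands for one rule per instance. An instance has at most $N$ elements, and the only instance of $\langle\emptyset\rangle$ is empty.

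## 4 A Basic Representation for Updates

The first construction stores the number $|J(S)|$ in the new atoms. A target is then outside $J(S)$ exactly when that number can be reached without it.

**Definition 4.** Suppose that $|X|<3^g$. List the consistent sets of literals over $g$ new atoms as $h_0,\dots,h_{3^g-1}$, in order of nondecreasing cardinality. Let $\widetilde h_t$ be the set of new literals outside $h_t$. For every $T\subseteq X$, with $t=|T|$, the *census filter* contains

$$
\begin{aligned}
z&\leftarrow\langle T\rangle,\ \neg\widetilde h_t&&\text{for each }z\in h_t,\\
\bot&\leftarrow C,\ \langle T\rangle,\ h_t,\ \neg\widetilde h_t&&\text{for each obligation }(C,D)\text{ with }D\in X\setminus T.
\end{aligned}
$$

**Example 1.** One new atom $z$ serves two obligations $(C_1,D_1)$ and $(C_2,D_2)$. Take $h_1=\{z\}$ and $h_2=\{{\sim}z\}$. For $i=1,2$, the rules are

$$
\begin{aligned}
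z&\leftarrow\langle\{D_i\}\rangle,\neg{\sim}z,&\qquad {\sim}z&\leftarrow\langle\{D_1,D_2\}\rangle,\neg z,\\
\bot&\leftarrow C_i,\neg z,\neg{\sim}z,&\bot&\leftarrow C_i,\langle\{D_{3-i}\}\rangle,z,\neg{\sim}z.
\end{aligned}
$$

The last rule forbids $C_i$ when only one target has an active rule and that target is the other one.

**Theorem 2.** If $3^g\le N$, then $\log\sigma(N,g)=O(N/3^g+3^g\log N)$.

*Proof.* Apply Lemma 2 with $\ell=N/3^g$, so that $|X|<3^g$. Note that $h_u\subseteq h_t$ implies $u\le t$.

Suppose that $S$ meets the obligations, and put $u=|J(S)|$. A rule of the first kind that is active in $S\cup h_u$ has $t\le u$ and $h_u\subseteq h_t$. Hence $t=u$ and $T=J(S)$, and these rules derive exactly $h_u$. An active constraint would also have $T=J(S)$, and would exhibit an unmet obligation. So the filter accepts $S$.

Conversely, suppose that it accepts $S$, with answer set $S\cup h_u$. If $u>0$, a literal of $h_u$ is derived by a rule with $h_u\subseteq h_t$ and $t\le|J(S)|$. Thus $u\le|J(S)|$ in all cases. Choose $T\subseteq J(S)$ of size $u$. An unmet obligation would have its target outside $T$, and the corresponding constraint would be violated.

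There are at most $\prod_{D\in X}(1+|D|)\le(N+1)^{3^g}$ choices of $T$ and an instance of $\langle T\rangle$. Each gives at most $g+N2^\ell$ rules of size $O(N)$. The bound follows. ∎

Once $3^g$ exceeds $\sqrt{N/\log N}$, the cost of checking the count dominates this bound.

## 5 An Alternative Representation for Updates

With more atoms, one could divide $X$ into blocks of $w$ targets and store a count for each block. That takes about $\log w$ atoms per block. To meet the lower bound we need a constant number per block, and for this we generalize the notion of a count.

**Definition 5.** Let a set $U$ be divided into blocks $U_1,\dots,U_k$, some possibly empty. A *hint* is a tuple $(\mathcal T_1,\dots,\mathcal T_k)$ of families of subsets of $U$. It *fits* $J\subseteq U$ if, for every $b$,

1. some $T\in\mathcal T_b$ is contained in $J$;
2. every $T\in\mathcal T_b$ contained in $J$ includes $J\cap U_b$.

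**Example 2.** Let $\mathcal T_b$ consist of the subsets of $U_b$ of size $t_b$. This hint fits $J$ iff $|J\cap U_b|=t_b$ for all $b$. For blocks of size $w$, it takes $(w+1)^k$ such hints to fit all sets.

Far fewer hints suffice if the members of $\mathcal T_b$ may contain some targets from other blocks.

**Lemma 3.** Let $w\ge1$ and $k=2^d$ with $d\le w$. If every block has at most $w$ members, there is a set of at most $2^{10k}(kw+1)^2$ hints such that every $J\subseteq U$ is fitted by one of them. All sets in their families have at most $4w$ members.

*Proof.* See Appendix B. ∎

**Definition 6.** Let $U\subseteq X$ be divided into $k$ blocks. Let $\mathcal H$ be a set of hints such that every set $J(S)\cap U$ is fitted by one of them. Take new atoms $y_1,\dots,y_k$, and $\lceil\log|\mathcal H|\rceil$ further new atoms $z$. A *code* is a set containing exactly one of $z,{\sim}z$ for each $z$. Fix a map $h\mapsto(\mathcal T^h_1,\dots,\mathcal T^h_k)$ from the codes onto $\mathcal H$. The *hint filter* contains

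$$z\leftarrow\neg{\sim}z,\qquad{\sim}z\leftarrow\neg z,\qquad\bot\leftarrow\neg y_b$$

for all $z$ and $b$. For every code $h$, every $b$ and every $T\in\mathcal T^h_b$, it also contains

$$
\begin{aligned}
y_b&\leftarrow h,\ \langle T\rangle,\\
\bot&\leftarrow h,\ C,\ \langle T\rangle&&\text{for each obligation }(C,D)\text{ with }D\in U_b\setminus T.
\end{aligned}
$$

**Lemma 4.** The hint filter accepts $S$ iff $S$ meets the obligations with targets in $U$.

*Proof.* Suppose that $S$ meets them, and choose a code $h$ whose hint fits $J(S)\cap U$. Condition 1 of Definition 5 lets us derive every $y_b$. If a constraint of the last kind were active, then $C$ would be true and $T\subseteq J(S)$. Condition 2 would give $D\notin J(S)$, a contradiction. So $S$ is accepted.

Conversely, suppose that $S$ is accepted with code $h$. Every $y_b$ is derived, so every $\mathcal T_b^h$ has a member $T\subseteq J(S)$. An unmet obligation with target $D\in U_b$ would have $D\notin T$, and the corresponding constraint would be violated. ∎

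**Theorem 3.** For sufficiently large $N$ and any $\ell\ge\log N$, every sequence of size at most $N$ has a representation of size $2^{O(\ell)}$ with $O(N\log\ell/\ell^2+\log\ell)$ new atoms.

*Proof.* Apply Lemma 2. We divide $X$ into groups and give each group its own hint filter.

For each literal $L$ with $N_L>\ell^3$, the targets in its list form one group with a single block. They are a chain of at most $N_L$ prefixes. The intersection of $J(S)$ with this chain is a final segment $T$, and the hint $(\{T\})$ fits it. So at most $N_L+1$ hints suffice, and each $\langle T\rangle$ has at most $N$ instances. The group uses $O(\log N_L)$ new atoms. Since $\sum_LN_L\le N$, all these groups together use $O(N\log\ell/\ell^3)$.

Each remaining target has at most $\ell^3$ rules. Put $w=\lceil\ell/\log\ell\rceil$, and let $k$ be the power of two with $\log\ell\le k<2\log\ell$. Divide these targets into at most $N/(\ell kw)+1$ groups, each with $k$ blocks of size at most $w$. With the hints of Lemma 3, each group uses $O(k+\log(kw+1))=O(k)$ new atoms. Their total is

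$$O\!\left(\frac N{\ell w}+k\right)=O\!\left(\frac{N\log\ell}{\ell^2}+\log\ell\right).$$

Such a group has $2^{O(k)}$ codes and at most $(kw+1)^{4w}$ sets $T$, and each $\langle T\rangle$ has at most $\ell^{12w}$ instances. These numbers are all $2^{O(\ell)}$. So are the number of groups, the number of obligations and the size of each rule. The whole program therefore has size $2^{O(\ell)}$. ∎

## 6 Lower Bounds for Updates

One family of updates shows that both constructions are optimal.

**Definition 7.** Let $s\ge1$ and $q\ge2$. For each *index* $i\in[s]=\{1,\dots,s\}$, take an atom $a_i$, $q$ *attacking switches* and $q$ *defending switches*. Each switch $v$ has its own two *input atoms* $p_v,p'_v$. The pair $\mathbf P_{s,q}=(P_1,P_2)$ is

$$
\begin{array}{lll}
P_1:&a_i&\text{for each }i,\\
&{\sim}a_i\leftarrow p_v,p'_v&\text{for each attacking switch }v\text{ of index }i;\\[1ex]
P_2:&a_i\leftarrow p_v,p'_v&\text{for each defending switch }v\text{ of index }i,\\
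&x\leftarrow\neg{\sim}x,\quad{\sim}x\leftarrow\neg x&\text{for each input atom }x.
\end{array}
$$

Its size is $22sq+s\le23sq$. An *assignment* $\alpha$ contains exactly one of $x,{\sim}x$ for each input atom $x$. A switch is *on* if both its atoms are in $\alpha$. Call $\alpha$ *admissible* if every index that has an attacking switch on also has a defending switch on.

Put $A=\{a_1,\dots,a_s\}$. By Lemma 1, the update answer sets of $\mathbf P_{s,q}$ are the sets $\alpha\cup A$ with $\alpha$ admissible. Indeed, the obligations of the facts $a_i$ exclude every ${\sim}a_i$. The answer sets of the core without these literals are the sets $\alpha\cup A$, and the other obligations express admissibility.

**Lemma 5.** Suppose that an ELP with $m$ rules and at most $g$ new atoms represents $\mathbf P_{s,q}$. If $g\le s$ and $\log m\le q/24$, then

$$s<3^{g+1}\qquad\text{and}\qquad s\le7g\left\lceil\frac{\log m+3}{\log q}\right\rceil .$$

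*Proof.* See Appendix A. ∎

*Proof of Theorem 1.* Since $\sigma_2\le\sigma$, it suffices to bound $\sigma$ from above and $\sigma_2$ from below.

(a) Here $3^g\log N\le N/3^g$, so Theorem 2 gives the upper bound. For the lower bound, take $s=3^{g+1}$ and $q=\lfloor N/(23s)\rfloor$. The first conclusion of Lemma 5 fails, so every representation has $\log m>q/24=\Omega(N/3^g)$.

(b) Put $\rho=N/g\ge2$. Apply Theorem 3 with $\ell=\max\{\log N,\ c'\sqrt{\rho\log\rho}\}$, where $c'\ge2$ is a constant. For large $N$,

$$\frac{N\log\ell}{\ell^2}\le\frac{1+\log c'}{c'^2}\,g\qquad\text{and}\qquad\log\ell\le\log N\le\frac gc .$$

If $c$ and $c'$ are large enough, at most $g$ new atoms are used. This proves the upper bound.

Updating the empty program by $N$ distinct atomic facts shows that $\sigma_2(N,g)\ge N$. This settles the lower bound when $\rho$ is at most any fixed constant. For larger $\rho$, take

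$$q=\left\lfloor\tfrac1{10}\sqrt{\rho\log\rho}\right\rfloor,\qquad s=g\lceil q/\log q\rceil .$$

Then $q\ge\sqrt\rho$, so $\mathbf P_{s,q}$ has size at most $46gq^2/\log q\le N$. If $\log m\le q/24$, Lemma 5 gives

$$\frac q{\log q}\le7\left\lceil\frac{q/24+3}{\log q}\right\rceil ,$$

which is false for large $q$. Hence $\log m>q/24=\Omega(\sqrt{\rho\log\rho})$.

(c) Both functions are nonincreasing in $g$. Apply (a) at the upper end of its range and (b) at the lower end of its range. ∎

**Corollary 1.** For a function $g(N)$, the quantity $\sigma(N,g(N))$ is polynomially bounded iff $g(N)=\Omega(N\log\log N/\log^2N)$. The same holds for $\sigma_2$.

*Proof.* By monotonicity it suffices to consider the range of Theorem 1(b). There, polynomial size is equivalent to $\rho\log\rho=O(\log^2N)$, that is, to $\rho=O(\log^2N/\log\log N)$. ∎

The lower bounds use only BK-2 and the list of update answer sets of $\mathbf P_{s,q}$. They therefore apply to any semantics that assigns the same sets to these pairs. BK-2 cannot be omitted from Lemma 5, as the next example shows.

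**Example 3.** Take the facts $A$ and the rules of $P_2$ for the input atoms. For each attacking switch $v$, replace $p_v\leftarrow\neg{\sim}p_v$ by

$$p_v\leftarrow\neg{\sim}p_v,\neg p'_v\qquad\text{and}\qquad p_v\leftarrow\neg{\sim}p_v,p_u,p'_u,$$

where $u$ ranges over the defending switches of the same index. Now $v$ can be on only if some such $u$ is on. This program has size $O(sq^2)$, no new atoms, and the right answer sets. It obtains them by weakening rules of the most recent program, which BK-2 forbids.

## 7 Conclusions

The operator $\oplus_3$ needs its nested bodies. If the result of an update must be an ELP of polynomial size that satisfies BK-2, then the worst case requires $\Theta(N\log\log N/\log^2N)$ new atoms. This number is the same for a single update as for a sequence of any length.

We have not closed the gap of $O(\sqrt{\log N})$ in Theorem 1(c). Our lower bounds also do not cover programs with disjunctive heads, or programs that give up BK-2.

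## Appendix A: Analysis of the Pairs $\mathbf P_{s,q}$

We prove Lemma 5. Let $Q$ be the representation and put $\lambda=\log m$, so that $q\ge24\lambda$.

**Step 1: restricting the assignments.** The *test* of a rule $r\in Q$ consists of its body elements over input atoms, together with $\neg H(r)$ if the head is over an input atom. On an assignment, each element of a test demands a truth value for one input atom. Let $Y$ be a consistent set of literals over the other atoms. If $\alpha\cup Y$ violates $r$, then so does $\alpha'\cup Y$ for every assignment $\alpha'$ that passes the test. The same holds for being active in place of being violated.

For each switch, choose one of its two atoms at random as its *key*. Consider a test that demands more than $\lambda$ atoms to be false. The probability that all of them are keys is less than $2^{-\lambda}=1/m$. Fix the keys so that this happens for no test.

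For a set $Z$ of switches, let $\alpha(Z)$ make the keys of the switches outside $Z$ false, and all other input atoms true. Exactly the switches in $Z$ are then on. If the test of $r$ is passed by some $\alpha(Z)$, there are sets $\mathit{On}(r)$ and $\mathit{Off}(r)$ of switches such that, for all $Z$,

$$\alpha(Z)\text{ passes the test}\quad\text{iff}\quad\mathit{On}(r)\subseteq Z\ \text{ and }\ \mathit{Off}(r)\cap Z=\emptyset .$$

By the choice of keys, $|\mathit{Off}(r)|\le\lambda$.

**Step 2: finding violated rules.** For each $Z$ with $\alpha(Z)$ admissible, fix an answer set $\alpha(Z)\cup A\cup h(Z)$ of $Q$ and a derivation of it. Here $h(Z)$ is a consistent set of new literals, so it has at most $3^g$ possible values. Let $W(Z)$ be the union of $\mathit{Off}(r)$ over the rules assigned to the members of $A\cup h(Z)$. Then

$$|W(Z)|\le(s+g)\lambda\le2s\lambda .$$

Suppose that $Z$ has no switch of index $i$, and let $v\notin W(Z)$ be an attacking switch of that index. Consider

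$$M=\alpha(Z\cup\{v\})\cup A\cup h(Z).$$

This set has a derivation in $Q\cup P_2$. First derive the assignment by the rules of $P_2$. Then derive $A\cup h(Z)$ in the previous order by the previous rules, which remain active because $v\notin W(Z)$.

The assignment is not admissible, so by (F1) the set $M$ is not an answer set of $Q\cup P_2$. It violates no rule of $P_2$. It must therefore violate a rule of $Q$. Fix one and call it $r(Z,v)$.

**Step 3: selecting switches.** For every $i$, select an attacking switch $v_i$ and a defending switch $v'_i$ of index $i$, uniformly and independently. For $J\subseteq[s]$, put $Z_J=\{v_i,v'_i:i\in J\}$. The assignment $\alpha(Z_J)$ is admissible, and we write $h_J=h(Z_J)$.

Say that $i\notin J$ is *blocked at $J$* if $v_i\notin W(Z_J)$ and $\mathit{Off}(r(Z_J,v_i))$ contains no selected switch.

Fix $J$. Given $Z_J$, the expected number of $i\notin J$ with $v_i\in W(Z_J)$ is at most $2s\lambda/q$. Given also $v_i\notin W(Z_J)$, the set $\mathit{Off}(r(Z_J,v_i))$ is determined and is disjoint from $Z_J\cup\{v_i\}$. Each of its at most $\lambda$ members is then selected with probability at most $1/q$. Thus

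$$\mathbb E\,\bigl|\{i\notin J:i\text{ is not blocked at }J\}\bigr|\le\frac{3s\lambda}q\le\frac s8 .\tag{1}$$

If $i$ is blocked at $J$, let $I(J,i)$ be the set of indices of the switches in $\mathit{On}(r(Z_J,v_i))$. These switches lie in $Z_J\cup\{v_i\}$, so they are all selected and $I(J,i)\subseteq J\cup\{i\}$. For any $J'\supseteq I(J,i)$, the assignment $\alpha(Z_{J'})$ passes the test of $r(Z_J,v_i)$. Hence $\alpha(Z_{J'})\cup A\cup h_J$ violates that rule. We conclude that

$$J'\supseteq I(J,i)\quad\text{implies}\quad h_{J'}\ne h_J .\tag{2}$$

In particular, $i\in I(J,i)$.

**Step 4: the first inequality.** Take an independent random ordering $i_1,\dots,i_s$ of $[s]$, and let $J_t=\{i_1,\dots,i_t\}$. By (1), for each integer $0\le t\le s/2$, the index $i_{t+1}$ is blocked at $J_t$ with probability at least $3/4$. In some outcome this holds for more than $3s/8$ values of $t$. For each such $t$, (2) gives $h_{J_{t'}}\ne h_{J_t}$ for all $t'>t$. Therefore $3^g>3s/8$, and so $s<3^{g+1}$.

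**Step 5: the second inequality.** Put $w=\lceil(\lambda+3)/\log q\rceil$. A fixed set of more than $w$ switches is entirely selected with probability at most $q^{-w}\le1/(8m)$. Call the selection *good* if this happens for no set $\mathit{On}(r)$. The selection is good with probability at least $7/8$, and then every $I(J,i)$ has at most $w$ members.

Let $\beta(J)\le s$ be the number of indices blocked at $J$. For a uniformly random $J$ and a random selection, (1) gives $\mathbb E\beta\ge s/2-s/8$. Selections that are not good contribute at most $s/8$. We can therefore fix a good selection with $\mathbb E_J\,\beta(J)\ge s/4$.

The rest is the argument of Paturi et al. (1999). Fix a value $h$ and let $\mathcal J_h=\{J:h_J=h\}$. Build a random set, starting from $\emptyset$ and visiting the indices in random order. Skip an index if adding it would give a set contained in no member of $\mathcal J_h$. Otherwise, add it with probability $1/2$.

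Let $J\in\mathcal J_h$. Given the order, the process produces $J$ with probability $2^{f-s}$, where $f$ is the number of indices skipped in the run that agrees with $J$. By (2), an index $i$ blocked at $J$ is skipped in this run whenever it comes last in $I(J,i)$. This has probability at least $1/w$, so $\mathbb Ef\ge\beta(J)/w$. Jensen's inequality gives

$$\sum_{J\in\mathcal J_h}2^{\beta(J)/w-s}\le1 .$$

Summing over $h$ and applying Jensen's inequality again,

$$2^{s/(4w)}\le\mathbb E_J\,2^{\beta(J)/w}\le3^g .$$

Hence $s\le4gw\log3\le7gw$. ∎

## Appendix B: Proof of Lemma 3

We first show that the size of a set can often be read from one of its small subsets.

**Lemma 6.** Let $u\ge1$ be an integer, let $\kappa\ge1$, and let $|V|\le\kappa u$. There is a random integer-valued function $\omega$, defined on the subsets of $V$ of size at most $u$, such that each $J\subseteq V$ satisfies

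$$\max\{\omega(T):T\subseteq J,\ |T|\le u\}=|J|\tag{3}$$

with probability at least $1/(8\kappa)$.

*Proof.* Put $\omega(T)=|T|$ if $|T|<u$. For the sets of size $u$, choose the values independently, with

$$\Pr[\omega(T)\ge x]=\binom xu^{-1}\qquad(x=u,u+1,\dots).$$

Let $j=|J|$. If $j<u$, then (3) always holds. Otherwise put $R=\binom ju$. For a set $T$ of size $u$,

$$\Pr[\omega(T)=j]=\binom ju^{-1}-\binom{j+1}u^{-1}=\frac u{R(j+1)} .$$

Equation (3) holds if one of the $R$ subsets of $J$ of size $u$ has value $j$ and the others have smaller values. With the convention $0^0=1$, the probability of this event is

$$\frac u{j+1}\left(1-\frac1R\right)^{R-1}\ge\frac1{2e\kappa}\ge\frac1{8\kappa}.\qquad∎$$

*Proof of Lemma 3.* Place the blocks at the leaves of a complete binary tree of height $d$. For a node $\nu$ of height $j<d$, let $V_\nu$ be the union of the blocks below it, and put $u_\nu=\lceil w/2^j\rceil$. Then $|V_\nu|\le2^jw\le4^ju_\nu$. Choose a function $\omega_\nu$ by Lemma 6 with $\kappa=4^j$, independently for all these nodes.

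Call the system $(\omega_\nu)$ *exact for $J$* if (3) holds for $J\cap V_\nu$ at every such node. There are $k/2^j$ nodes of height $j$, so the probability of exactness is at least

$$\prod_{j\ge0}(8\cdot4^j)^{-k/2^j}=2^{-10k}.$$

Draw $2^{10k}(|U|+1)$ independent systems. The probability that some $J\subseteq U$ has no exact system among them is at most $2^{|U|}e^{-|U|-1}<1$. Fix a draw in which every $J$ has one.

For each of these systems and each $t\in\{0,\dots,|U|\}$, we define a hint. Let $\Gamma_b$ be the set of siblings of the nodes on the path from leaf $b$ to the root. It has one node of each height $j<d$, and the sets $V_\nu$ with $\nu\in\Gamma_b$ partition $U\setminus U_b$. Let $\mathcal T_b$ consist of the sets $T\subseteq U$ such that $|T\cap V_\nu|\le u_\nu$ for all $\nu\in\Gamma_b$ and

$$|T\cap U_b|+\sum_{\nu\in\Gamma_b}\omega_\nu(T\cap V_\nu)\ge t .\tag{4}$$

This gives at most $2^{10k}(kw+1)^2$ hints. Every such $T$ has at most

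$$w+\sum_{j<d}\lceil w/2^j\rceil\le3w+d\le4w$$

members.

Given $J$, take a system that is exact for it, and put $t=|J|$. For each $\nu\in\Gamma_b$, choose a subset of $J\cap V_\nu$ attaining the maximum in (3). The union of these subsets with $J\cap U_b$ satisfies (4), which proves condition 1 of Definition 5.

Now let $T\in\mathcal T_b$ be contained in $J$. By exactness, the sum in (4) is at most $|J\setminus U_b|$. Hence $|T\cap U_b|\ge|J\cap U_b|$, and $T$ includes $J\cap U_b$. This proves condition 2. ∎
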